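# Dimension-Free Subgradient Methods for the Convex Multiplicative Programming Problem with Lipschitz Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem studied here is

$$\min\{f_1(x)\cdots f_q(x): x\in X\},$$

where the factors are convex and are positive on a compact convex set $X\subset\mathbb R^n$ onto which one can project. Let $\Gamma$ be a known bound on the radius of $X$ times the Lipschitz constant of any factor, taken relative to the minimum of that factor over $X$. We ask how many subgradient evaluations a randomized method needs to minimize the geometric mean of the factors within a ratio $e^\varepsilon$.

This number is bounded in terms of $\Gamma$ and $\varepsilon$ alone. For fixed $\Gamma$ and $\varepsilon\to0$, its worst case over all $n$ and $q$ is $\exp((1+o(1))\Gamma^2/(4e\varepsilon))$: we give an algorithm and a lower bound with the same constant. If $q\ge2$ is fixed as well, the worst case over all $n$ has the exact order $\varepsilon^{-(q+3)/2}$.

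**Key words.** Multiplicative programming, global optimization, subgradient methods, oracle complexity.

## 1. Introduction

Our subject is the global minimization of a product of $q$ positive convex functions over a compact convex subset of $\mathbb R^n$, referred to as problem $(MP)$.

Thoai (1991) solved $(MP)$ by an outer approximation method whose cuts come from subgradients. He proved that it is finite in the linear case and that its accumulation points are optimal in the convex case. No rate is given, and the extension from two to $q$ factors enumerates vertices in $\mathbb R^q$. The methods of Kuno *et al.* (1993), Benson (1999) and Shao and Ehrgott (2014) also search a space whose dimension grows with $q$.

The problem is NP-hard already for two affine factors (Matsui (1996)). For fixed $q$ and affine factors there are fully polynomial approximation schemes, see Depetrini and Locatelli (2011), Goyal and Ravi (2013) and Mittal and Schulz (2013). Their cost is exponential in $q$. General bounds for noisy gradient methods, such as those of Raginsky *et al.* (2017), are exponential in $n$ instead.

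Bounds with neither dimension in the exponent are known in learning theory, for nonconvex losses of *linear* forms. Zhang *et al.* (2015) minimize an average of Lipschitz losses of this kind over a ball at a cost exponential in $\varepsilon^{-2}\ln(1/\varepsilon)$. This is the closest result known to us. We know of no such bound for products of nonlinear convex functions.

In this article we replace the convergence statement of Thoai by optimal rates which do not involve $n$. Let $N_q(\Gamma,\varepsilon)$ be the number of subgradient evaluations needed for $q$ factors in arbitrary dimension, and let $N(\Gamma,\varepsilon)=\sup_qN_q(\Gamma,\varepsilon)$. The definitions are made precise in Section 2. We prove:

(a) For all $\Gamma,\varepsilon>0$, a restarted stochastic subgradient method gives $N(\Gamma,\varepsilon)\le e^{\Gamma^2/(2\varepsilon)}$ times an explicit polynomial in $\Gamma$ and $1/\varepsilon$.

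(b) For fixed $\Gamma>0$ and $\varepsilon\to0$,
$$\ln N(\Gamma,\varepsilon)=\frac{\Gamma^2}{4e\,\varepsilon}+O\Big(\varepsilon^{-4/5}\ln\frac1\varepsilon\Big).$$

(c) For fixed $\Gamma>0$ and $q\ge2$ and for $\varepsilon\to0$, we have $N_q(\Gamma,\varepsilon)=\Theta(\varepsilon^{-(q+3)/2})$. For two factors this is $\Theta(\varepsilon^{-5/2})$.

The main result is (b). In (c) the upper bound combines known devices, and the contribution is the lower bound.

Every instance of Thoai's problem with positive factors has a finite $\Gamma$, though $\Gamma$ may be large. Accuracy refers to the geometric mean, so the product itself is approximated within $e^{q\varepsilon}$. The methods for (a) and (b) are randomized and do not return a certificate of optimality.

Section 2 contains the model and the proof of (a). The two halves of (b) occupy Sections 3 and 4, and (c) is proved in Section 5. Section 6 treats constraints that are accessible only through subgradients.

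## 2. The Basic Algorithm

Let $X\subset\mathbb R^n$ be compact and convex, and let $f_1,\dots,f_q$ be convex on $\mathbb R^n$ and positive on $X$. Writing $\operatorname{av}(a_i)=\frac1q\sum_{i=1}^qa_i$, we state the problem as

$$(MP)\qquad \min\{F(x):x\in X\},\qquad F(x)=\operatorname{av}(\ln f_i(x)).$$

Fix an optimal solution $x^*$ and put $F^*=F(x^*)$. A point $x\in X$ is *$\varepsilon$-optimal* if $F(x)\le F^*+\varepsilon$. Norms are Euclidean unless marked otherwise. We suppose that $x^0\in X$ and $R,G>0$ are known with

$$\|x-x^0\|\le R,\qquad \|v\|\le G\min_Xf_i\qquad(x\in X,\ v\in\partial f_i(x),\ i=1,\dots,q).\tag{2.1}$$

A *call* at a point $x\in\mathbb R^n$ returns the values $f_i(x)$ and one subgradient $f_i'(x)$ of each factor. A method knows $X$ and learns about the factors through calls only. We define $N_q(\Gamma,\varepsilon)$ as the least number of calls within which some randomized method finds an $\varepsilon$-optimal point with probability at least $1/2$ on every instance with $q$ factors and $GR\le\Gamma$. This must hold for every $n$ and every choice of the subgradients.

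By translating and scaling $x$, our algorithms may assume $x^0=0$, $G=1$, $R=\Gamma$. They are unaffected by scaling a factor, so in their analysis we take $\min_Xf_i=1$. For $x\in X$ put

$$d_i(x)=\frac{f_i'(x)}{f_i(x)},\qquad s_i(x)=d_i(x)^T(x^*-x),\qquad \lambda_i(x)=\ln\frac{f_i(x^*)}{f_i(x)}.$$

Convexity and (2.1) give

$$1+s_i\le e^{\lambda_i},\quad \|d_i\|\le\min\{1,e^{\lambda_i}\},\quad |s_i|,|\lambda_i|\le2\Gamma,\quad \operatorname{av}(\lambda_i)=F^*-F(x).\tag{2.2}$$

Let $\Pi$ be the projection onto $X$. It does not increase the distance to $x^*$.

ALGORITHM 1.

*Initialization.* Set $B=1+\Gamma^2/(2\varepsilon)$, $\eta=\Gamma^2/(2B)$, $T=\lceil B(B+1)/\varepsilon\rceil$ and $x^0=0$.

*Iteration $k$* $(k=0,\dots,T-1)$.

*k.1.* Draw $i$ uniformly from $\{1,\dots,q\}$ and, independently, $\xi$ from the exponential distribution with mean 1.

*k.2.* Set $x^{k+1}=\Pi(x^k-\eta\,\xi\,d_i(x^k))$.

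Return the best of $x^0,\dots,x^T$.

PROPOSITION 1. *For all $\Gamma,\varepsilon>0$, Algorithm 1 returns an $\varepsilon$-optimal point with probability at least $e^{-B}/2$. Hence $N(\Gamma,\varepsilon)\le(T+1)\lceil2e^B\rceil$.*

*Proof.* Let $\Phi(x)=\exp(-\|x-x^*\|^2/(2\eta))$. Condition on the run up to $x^k$ and write $\mu_i=e^{\lambda_i(x^k)}$. By (2.2),

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\eta\xi(1-\mu_i)+\eta^2\xi^2\mu_i^2 .$$

For fixed $i$, the expectation of $\Phi(x^{k+1})/\Phi(x^k)$ is therefore at least

$$\int_0^\infty e^{-\xi\mu_i-\eta\xi^2\mu_i^2/2}\,d\xi=\frac1{\mu_i}\int_0^\infty e^{-u}e^{-\eta u^2/2}\,du\ge\frac{e^{-\eta}}{\mu_i},$$

by Jensen's inequality. The arithmetic mean of the $1/\mu_i$ is at least their geometric mean, so averaging over $i$ gives

$$\mathbb E\,\Phi(x^{k+1})\ge\Phi(x^k)\exp(F(x^k)-F^*-\eta).$$

Let $\nu$ be the first $k$ for which $x^k$ is $\varepsilon$-optimal, or $T$ if there is none. Since $\varepsilon-\eta=\varepsilon/B$, the sequence $\Phi(x^k)e^{-k\varepsilon/B}$ stopped at $\nu$ is a submartingale. As $\Phi\le1$,

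$$e^{-B}\le\Phi(x^0)\le\mathbb E\big[\Phi(x^\nu)e^{-\nu\varepsilon/B}\big]\le\Pr(\text{success})+e^{-B-1}.$$

This proves the first assertion. The probability that $\lceil2e^B\rceil$ independent runs all fail is at most $1/e$. □

If these runs are made for $\varepsilon=1,\frac12,\frac13,\dots$, then almost surely infinitely many stages succeed. Every accumulation point of the sequence of best points then solves $(MP)$, which is the conclusion of Proposition 5 in Thoai (1991).

EXAMPLE. Let $X$ be the unit ball of a space with one coordinate $x_S$ for each $S\subset\{1,\dots,q\}$, and let $f_i(x)=1+\max\{0,\max_{S\ni i}x_S\}$. Here $\Gamma=1$, yet $(f_1,\dots,f_q)$ takes every value in $\{1,2\}^q$. A bound independent of $q$ therefore cannot be obtained by covering the set of all outcomes.

## 3. The Case of Arbitrarily Many Factors

We now lower the constant in the exponent from $1/2$ to $1/(4e)$. A first random walk looks for a point at which the linearized factors predict their values at $x^*$ well on average. The possible predictions lie in an ellipsoid, and we guess one of them. A second walk uses this guess to reweight the subgradients. Only the guess contributes to the leading term of the cost.

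In Sections 3 and 4, $\Gamma$ is fixed and the constants in $O(\cdot)$ may depend on it. Put

$$\gamma=\varepsilon^{1/5},\qquad\delta=\gamma^2,\qquad r^2=2\varepsilon(1-13\gamma),\qquad T=\lceil4\Gamma^2/\delta^6\rceil+1 .$$

Thus $\delta^3=\varepsilon\gamma$. We take $\varepsilon$ so small that $\gamma\le1/16$ and $8\Gamma\varepsilon^2\le\delta^3$.

Given functions $p_i:X\to[-\delta,\delta]$, the *walk* starts at $0$ and makes $T$ steps. With probability $1/T$ a step is

$$x\leftarrow\Pi(x\pm\delta\,d_i(x)),\tag{3.1}$$

with $i$ and the sign drawn uniformly. Otherwise it is

$$x\leftarrow\Pi\Big(x-\frac{\delta^3}4\operatorname{av}\big((1-p_i(x))\,d_i(x)\big)\Big).\tag{3.2}$$

Step (3.1) guesses an update of perceptron type. That idea is familiar from the learning of halfspaces with a margin (cf. Ben-David and Simon (2000), Diakonikolas *et al.* (2019)).

Call $x$ *regular* if $|s_i(x)|>\delta$ for at most $\varepsilon^2q$ indices $i$. Call it a *target* if it is regular and

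$$\operatorname{av}\big((1-p_i(x))\,s_i(x)\big)>-\delta^3 .\tag{3.3}$$

These notions depend on $x^*$ and are used only in the analysis.

PROPOSITION 2. *The walk visits a target with probability at least*
$$\frac14\Big(\frac{\varepsilon^2}{2T}\Big)^{\Gamma^2/\delta^2}=\exp\Big(-O\Big(\varepsilon^{-4/5}\ln\frac1\varepsilon\Big)\Big).$$

*Proof.* At a point that is not regular, call a step *correct* if it has the form (3.1) with $|s_i|>\delta$ and with the sign of $s_i$. This has probability at least $\varepsilon^2/(2T)$. Such a step lowers $\|x-x^*\|^2$ by at least $2\delta|s_i|-\delta^2\ge\delta^2$.

At a regular point that is not a target, call the step (3.2) correct. It has probability $1-1/T$. The average in (3.2) has norm at most 2 and (3.3) fails, so $\|x-x^*\|^2$ drops by at least $\delta^6/2-\delta^6/4=\delta^6/4$.

Initially $\|x-x^*\|^2\le\Gamma^2$. A path of correct steps therefore has length less than $T$ and contains at most $\Gamma^2/\delta^2$ steps of the form (3.1).

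Consider the modified walk which stops at the first target and in which each step is conditioned on being correct. It reaches a target with certainty. The probability of any of its paths under the original walk is at least $(1-1/T)^T(\varepsilon^2/(2T))^{\Gamma^2/\delta^2}$ times its probability under the modified walk. Sum over the paths and use $(1-1/T)^T\ge1/4$. □

Next we describe the guess. Let $M$ be a $(q\times n)$-matrix with $\operatorname{tr}MM^T\le1$. Let $A$ arise from $\Gamma^2MM^T$ by raising all eigenvalues smaller than $r^2$ to $r^2$, and put $K=\lceil\gamma^2\Gamma^2/r^2\rceil$. Draw

$$\tau\text{ uniformly from }\{\gamma^3k/K:k=1,\dots,K\},\qquad\hat y\sim\mathcal N\big(0,\tau(A-r^2I)\big).\tag{3.4}$$

The following is a randomized form of the known estimates for covering an ellipsoid by balls (cf. Dumer *et al.* (2004)). We prove it by the change of measure used in rate distortion theory.

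PROPOSITION 3. *If $y=Mx$ with $\|x\|\le\Gamma$, then*
$$\Pr\big(\|y-\hat y\|^2\le(1+2\gamma)r^2\big)\ge\frac1K\exp\Big(-\frac{\Gamma^2/(2er^2)+\gamma^{-3}}{1-8\gamma}\Big).$$

*Proof.* From $yy^T\preceq\Gamma^2MM^T\preceq A$ we get $y^TA^{-1}y\le1$. Use coordinates in which $A$ is diagonal, with entries $\alpha_j\ge r^2$. The entries exceeding $r^2$ sum to at most $\Gamma^2$.

For fixed $\tau$ let $P$ be the law of $\hat y$, and put $Z=\|y-\hat y\|^2/r^2$. Let $Q$ have density $e^{-Z/(2\tau)}/C$ with respect to $P$. Gaussian integration gives

$$C=\exp\Big(-\frac{y^TA^{-1}y}{2\tau}\Big)\prod_j\frac r{\sqrt{\alpha_j}} .$$

Under $Q$ the variables $(y_j-\hat y_j)/r$ are independent and normal, with means $ry_j/\alpha_j$ and variances $\tau(1-r^2/\alpha_j)\le\tau$. Hence

$$\mathbb E_QZ=\sum_j\frac{r^2y_j^2}{\alpha_j^2}+\tau\sum_j\Big(1-\frac{r^2}{\alpha_j}\Big),\qquad\operatorname{Var}_QZ\le4\tau\,\mathbb E_QZ .$$

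The first sum is at most 1 and the second at most $\Gamma^2/r^2$. Increasing $\tau$ by $\gamma^3/K$ thus increases $\mathbb E_QZ$ by at most $\gamma$. So either some $\tau$ in (3.4) gives $1\le\mathbb E_QZ\le1+\gamma$, or $\tau=\gamma^3$ gives $\mathbb E_QZ<1$. Fix such a value. It is drawn with probability $1/K$.

In both cases Chebyshev's inequality shows that the event $\mathcal E=\{Z\le1+2\gamma\}$ has $Q(\mathcal E)\ge1-8\gamma$. Since $\ln u\le u/e$, the relative entropy satisfies

$$D(Q\|P)=\frac12\sum_j\ln\frac{\alpha_j}{r^2}+\frac{y^TA^{-1}y-\mathbb E_QZ}{2\tau}\le\frac{\Gamma^2}{2er^2}+\frac1{2\gamma^3}.$$

The log-sum inequality, applied to $\mathcal E$ and its complement, gives $Q(\mathcal E)\ln(1/P(\mathcal E))\le D(Q\|P)+\ln2$. As $\ln2\le1/(2\gamma^3)$, the assertion follows. □

ALGORITHM 2.

*Step 1.* Perform the walk with $p_i\equiv0$. Draw $\bar x$ uniformly from its $T+1$ iterates.

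*Step 2.* Let $M$ have the rows $d_i(\bar x)^T/\sqrt q$. Draw $\hat y$ by (3.4) and set
$$a_i=\ln f_i(\bar x)+\sqrt q\,\hat y_i-d_i(\bar x)^T\bar x .$$

*Step 3.* Perform the walk in which $p_i(x)$ is the point of $[-\delta,\delta]$ nearest to $a_i-\ln f_i(x)$.

Return the best point of the two walks.

A run makes $2T+2$ calls, each accompanied by at most one projection and $O(nq)$ operations. Step 2 needs one eigenvalue decomposition.

PROPOSITION 4. *For fixed $\Gamma$ and $\varepsilon\to0$, Algorithm 2 returns an $\varepsilon$-optimal point with probability at least*
$$\exp\Big(-\frac{\Gamma^2}{4e\varepsilon}-O\Big(\varepsilon^{-4/5}\ln\frac1\varepsilon\Big)\Big),$$
*uniformly in $n$ and $q$. Consequently $\ln N(\Gamma,\varepsilon)\le\Gamma^2/(4e\varepsilon)+O(\varepsilon^{-4/5}\ln(1/\varepsilon))$.*

*Proof.* By (2.2), $\operatorname{tr}MM^T\le1$. Put $y=Mx^*$ and consider three events:

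(i) $\bar x$ is a target of the first walk;

(ii) $\|y-\hat y\|^2\le(1+2\gamma)r^2$;

(iii) the second walk visits one of its targets.

Apply Propositions 2 and 3, each conditionally on the earlier steps, and allow a factor $1/(T+1)$ for the choice of $\bar x$. This shows that the three events occur together with at least the stated probability. We prove that the target in (iii) is then $\varepsilon$-optimal. Let $\chi(u)=\min\{u^2,4\delta^2\}$, a function with Lipschitz constant $4\delta$.

First we estimate the errors $\omega_i=\ln f_i(x^*)-a_i$. At $\bar x$ we have $\operatorname{av}(\lambda_i)\le0$ and, by (i), $\operatorname{av}(s_i)>-\delta^3$. If $|s_i|\le\delta$, then $\lambda_i\ge\ln(1+s_i)\ge s_i-\delta^2$. For the other indices, at most $\varepsilon^2q$ in number, $\lambda_i-s_i\ge-4\Gamma$. Using $|u|=u+2\max\{-u,0\}$ we obtain

$$\operatorname{av}\big(|\lambda_i(\bar x)-s_i(\bar x)|\big)\le\delta^3+2\delta^2+8\Gamma\varepsilon^2\le3\delta^2 .$$

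Now $\omega_i=\sqrt q\,(y_i-\hat y_i)+\lambda_i(\bar x)-s_i(\bar x)$ and $(1+2\gamma)r^2\le2\varepsilon-22\delta^3$. By (ii), therefore,

$$\operatorname{av}(\chi(\omega_i))\le\|y-\hat y\|^2+12\delta^3\le2\varepsilon-10\delta^3 .\tag{3.5}$$

Next let $x$ be the target in (iii). We claim that each index with $|s_i(x)|\le\delta$ satisfies

$$(1-p_i(x))\,s_i(x)\le\lambda_i(x)+\tfrac12\chi(\omega_i)+3\delta^3 .\tag{3.6}$$

Omit $i$ and $x$, and put $b=\lambda-\ln(1+s)$. Then $b\ge0$ by (2.2), and $|\lambda-s|\le b+\delta^2$. The number $p$ is the projection of $\lambda-\omega$ onto $[-\delta,\delta]$, and this interval contains $s$. Hence

$$(s-p)^2\le\chi(s-\lambda+\omega)\le\chi(\omega)+4\delta(b+\delta^2).$$

Moreover $s-s^2/2\le\ln(1+s)+\delta^3=\lambda-b+\delta^3$. It follows that

$$(1-p)s=s-\frac{s^2}2+\frac{(s-p)^2}2-\frac{p^2}2\le\lambda+\frac{\chi(\omega)}2+3\delta^3-(1-2\delta)b,$$

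which gives (3.6).

For the remaining indices, at most $\varepsilon^2q$ in number, we have $(1-p_i)s_i\le\lambda_i+6\Gamma$. Averaging and using (3.3), (3.5) and $6\Gamma\varepsilon^2\le\delta^3$, we find

$$-\delta^3<F^*-F(x)+(\varepsilon-5\delta^3)+4\delta^3 .$$

Thus $F(x)<F^*+\varepsilon$. The bound on $N$ follows by independent repetition, since $T$ is polynomial in $1/\varepsilon$. □

## 4. Worst-Case Examples

To show that the constant $1/(4e)$ cannot be improved we hide a small depression at a random place, a classical device of Nemirovski and Yudin (1983). The factors must remain convex. Write $u_+=\max\{u,0\}$. For $\rho>0$ the function

$$x\mapsto\|x-v\|^2-(\rho-\|x-v\|)_+^2\tag{4.1}$$

is convex. Indeed, it is a convex increasing function of $u=\|x-v\|$, equal to $2\rho u-\rho^2$ for $u\le\rho$ and to $u^2$ beyond.

PROPOSITION 5. *For fixed $\Gamma$ and $\varepsilon\to0$,*
$$\ln N(\Gamma,\varepsilon)\ge\frac{\Gamma^2}{4e\varepsilon}-O(\varepsilon^{-4/5}).$$
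*Instances with $q=2n=O(1/\varepsilon)$ suffice for this bound.*

*Proof.* With $\gamma$ and $\delta$ as before, let

$$R=(1-2\delta)\Gamma,\qquad n=\Big\lfloor\frac{R^2}{2e\varepsilon}\Big\rfloor,\qquad\rho^2=2n\varepsilon(1+\gamma),$$

and $X=\{x\in\mathbb R^n:\|x\|\le R,\ \|x\|_\infty\le\delta\}$. For $v\in X$ put

$$\bar h(x)=\frac{\|x\|^2}{2n},\qquad h_v(x)=\bar h(x)-\frac{(\rho-\|x-v\|)_+^2}{2n}.$$

The function $2nh_v$ differs from (4.1) by an affine function, so it is convex. For $h=\bar h$ or $h=h_v$ take the $2n$ factors $1\pm x_i+h(x)$.

On $X$, both $h$ and its subgradients are $O(\varepsilon)$. Hence (2.1) holds with $x^0=0$ and $G=(1+O(\varepsilon))/(1-\delta-O(\varepsilon))$, and $GR\le\Gamma$ for small $\varepsilon$. Since $x_i^2\le\delta^2$ on $X$, we have there

$$F(x)=\frac1{2n}\sum_{i=1}^n\ln\big((1+h(x))^2-x_i^2\big)=h(x)-\bar h(x)+O(\varepsilon\delta^2).$$

For $h=h_v$ this gives $F(v)=-\varepsilon(1+\gamma)+O(\varepsilon\delta^2)$, whereas $F(x)=O(\varepsilon\delta^2)$ if $\|x-v\|\ge\rho$. As $\delta^2=o(\gamma)$, all $\varepsilon$-optimal points lie within distance $\rho$ of $v$.

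The part of the ball $\|x\|\le R$ where $x_i>\delta$ fits into a ball of radius $(R^2-\delta^2)^{1/2}$. So $X$ misses at most a fraction $2n\exp(-n\delta^2/(2R^2))=o(1)$ of the volume of that ball. Let $v$ be uniform on $X$. A fixed point is then within distance $\rho$ of $v$ with probability at most

$$2(\rho/R)^n\le2e^{-n(1-\gamma)/2}.$$

Fix the random bits of a method with $N$ calls and run it on $\bar h$. Its calls and its output are at most $N+1$ points, which do not depend on $v$. If all of them are farther than $\rho$ from $v$, the run on $h_v$ is the same and fails. Success with probability $1/2$ on every instance thus requires $N+1\ge\frac14e^{n(1-\gamma)/2}$, which is the assertion. □

Propositions 4 and 5 prove (b).

The lower bound persists if a call may also return an exact minimizer over $X$ of any convex nondecreasing function of the factors, for example a weighted sum. A minimizer for $\bar h$ that is farther than $\rho$ from $v$ is a local, hence global, minimizer for $h_v$, and the same proof applies. In the worst case, therefore, solving such convex subproblems does not improve the leading constant.

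## 5. The Case of a Fixed Number of Factors

For fixed $q$ the growth in $1/\varepsilon$ is polynomial. The upper bound below uses the weighted sums of Kuno *et al.* (1993) on a grid of width $\sqrt\varepsilon$, the width used by Vavasis (1992) for quadratic programs. The lower bound shows that, up to a constant factor, no work can be shared between the grid points.

The proof uses the staggered chains of random directions of Nemirovski (1994), see also Woodworth and Srebro (2016). Basu *et al.* (2023) embed many independent convex problems into one mixed-integer problem in a similar spirit.

PROPOSITION 6. *For fixed $\Gamma>0$ and $q\ge2$, we have $N_q(\Gamma,\varepsilon)=\Theta(\varepsilon^{-(q+3)/2})$ as $\varepsilon\to0$. The lower bound holds in a dimension $n$ polynomial in $1/\varepsilon$.*

*Proof. Upper bound.* Let $w_i=e^{-a_i}/f_i(0)$, where $a_q=0$ and the other $a_i$ run through the multiples of $\sqrt\varepsilon$ with $|a_i|\le2\Gamma+\sqrt\varepsilon$. This gives $O(\varepsilon^{-(q-1)/2})$ convex functions

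$$W(x)=\operatorname{av}(w_if_i(x))\prod_iw_i^{-1/q}\ge e^{F(x)}.$$

For one of them the numbers $\ln(w_if_i(x^*))$ lie in an interval of length $\sqrt\varepsilon$. Hoeffding's lemma then yields $\ln W(x^*)\le F^*+\varepsilon/8$.

If subgradients have norm at most $\Lambda$ on $X$, then $k$ steps of the projected subgradient method reach an error of at most $\Lambda\Gamma/\sqrt k$ (Nesterov (2004), Section 3.2). For $W$ we may take $\Lambda=\min_XW$ by (2.1). So $O(\varepsilon^{-2})$ calls minimize each $W$ within a ratio $1+\varepsilon/2$, and the best point found is $\varepsilon$-optimal.

*Lower bound: the instances.* Let $H=\{t\in\mathbb R^q:\sum_it_i=0\}$. Define $\varphi:H\to\mathbb R$ by $\prod_i(1+t_i+\varphi(t))=1$, with all terms positive. This function is smooth. It is convex because $\{y>0:\prod_iy_i\ge1\}$ is convex, and $\varphi(t)=\|t\|^2/(2q)+O(\|t\|^3)$.

Put $\kappa=1/(3q)$ and choose $0<c\le\min\{1/4,\Gamma/16\}$ so that $2\kappa I\preceq\nabla^2\varphi\preceq4\kappa I$ for $\|t\|\le2c$. For small $\varepsilon$ let

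$$\rho^2=3\varepsilon/\kappa,\qquad L=\lfloor c^2/(288\varepsilon^2)\rfloor,\qquad\sigma=\varepsilon/L .$$

Choose $J=\Theta(\varepsilon^{-(q-1)/2})$ points $t^j\in H$ of norm at most $c$ with mutual distances at least $4\rho$. The tangent $\ell_j$ of $\varphi$ at $t^j$ satisfies

$$\varphi(t)-\ell_j(t)\le6\varepsilon\ \text{ if }\|t-t^j\|\le\rho,\qquad\varphi(t)-\ell_j(t)\ge12\varepsilon\ \text{ if }\|t-t^j\|\ge2\rho .\tag{5.1}$$

Draw independently a uniform index $j^*\le J$ and uniform unit vectors $u_{jk}\in\mathbb R^m$ for $j\le J$, $k\le L$. For $(t,z)\in H\times\mathbb R^m$ let $h(t,z)$ be the maximum of the functions

$$\begin{aligned}\psi(t)&=\varphi(t)-\kappa(\rho-\|t-t^{j^*}\|)_+^2,\\ \theta(t,z)&=\varphi(t)-3\varepsilon+2(\|z\|-c),\\ h_{jk}(t,z)&=\ell_j(t)+8\varepsilon-k\sigma+u_{jk}^Tz\qquad(j\le J,\ k\le L).\end{aligned}$$

The function $\psi$ is convex by (4.1) and the Hessian bound, and $\varphi-3\varepsilon\le\psi\le\varphi$. Take

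$$f_i=1+t_i+h,\qquad X=\{(t,z):\|t\|\le c,\ \|z\|\le c\}.$$

On $X$ the factors are at least $1/2$ and their subgradients have norm at most 4. So (2.1) holds with $GR=8\cdot2c\le\Gamma$. A call returns the subgradients of least norm. Note that $F\ge0$ wherever $h\ge\varphi$.

Suppose that any two of the $u_{jk}$ have an inner product of modulus at most $1/(12L)$. Then $z^*=-12\varepsilon\sum_ku_{j^*k}$ has norm at most $c$. It satisfies $u_{j^*k}^Tz^*\le-11\varepsilon$, and $u_{jk}^Tz^*\le\varepsilon$ for $j\ne j^*$. By (5.1), $h=\varphi-3\varepsilon$ at $(t^{j^*},z^*)$. Since $1+t_i+\varphi(t)\le2$ on $X$, it follows that

$$F^*\le-3\varepsilon/2 .\tag{5.2}$$

*Lower bound: a simulated run.* Take a method with at most $JL/8$ calls, and answer them as follows. Keep counters $k_j$, initially zero. At a call $(t,z)$, increase $k_j$ by one if $\|t-t^j\|<2\rho$ and $k_j<L$. This affects at most one $j$. Then answer with $h$ replaced by

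$$\tilde h=\max\{\varphi,\ \theta,\ h_{jk}\ (k\le k_j)\}.$$

This run does not depend on $j^*$. Given its past, the vectors $u_{jk}$ with $k>k_j$ are still independent and uniform.

A uniform unit vector $u$ satisfies $\Pr(|u^Tz|\ge a\|z\|)\le2e^{-ma^2/2}$ for $z\ne0$. Hence, for some $m$ polynomial in $1/\varepsilon$, the following both hold with probability at least $7/8$:

(i) the inner product condition leading to (5.2) is satisfied;

(ii) whenever the method calls or outputs a point with $\|z\|\le3c$, we have $|u_{jk}^Tz|<\sigma/2$ for all $j$ and all $k>k_j$, the counters being read before any increase.

At most $J/8$ counters reach $L$. So with probability at least $3/4$ we have (i), (ii) and $k_{j^*}<L$ throughout. Assume this. We claim that $h=\tilde h$ near every point called.

If $\|z\|>3c$, then $\theta$ strictly exceeds all the other functions. Let $\|z\|\le3c$ and consider a function $h_{jk}$ omitted from $\tilde h$. If $\|t-t^j\|\ge2\rho$, then $h_{jk}<\varphi-3\varepsilon\le\psi$ by (5.1) and (ii). Otherwise (ii) shows that $h_{jk}$ is strictly smaller than the function just added. Thus no omitted $h_{jk}$ is active.

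It remains to compare $\psi$ and $\varphi$. They agree near $t$ unless $\|t-t^{j^*}\|\le\rho$. In that case the function just added exceeds $\varphi-6\varepsilon+7\varepsilon-\sigma/2>\varphi$, so neither of them is active. This proves the claim.

The true run therefore coincides with the simulated one. If its output lies in $X$, then either $\psi=\varphi$ there, or $h_{j^*L}>\varphi$ by the last estimate. So $F\ge0$ at the output, which by (5.2) is not $\varepsilon$-optimal. The method fails with probability at least $3/4$ on a random instance, and hence on some fixed one. Thus $N_q>JL/8=\Omega(\varepsilon^{-(q+3)/2})$. □

## 6. A Problem with Functional Constraints

In Thoai (1991) the feasible set has the form $X=\{x\in X^0:g(x)\le0\}$, where $X^0$ is a simple compact convex set and the convex function $g$ is used only through values and subgradients. Algorithms 1 and 2 extend to this situation if a violation $g(x)\le\beta$, with $\beta>0$, is tolerated.

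Suppose that $X\ne\emptyset$, that the factors are positive on $X^0$, and that (2.1) holds with $X^0$ in place of $X$. After the scaling of Section 2, let $G_0$ bound the norms of the subgradients of $g$ on $X^0$.

Replace $\Pi$ by the following procedure, which uses the steps of Polyak (1969). First project onto $X^0$. Then, as long as $g(x)>\beta$, project onto the halfspace

$$\{x':g(x)+g'(x)^T(x'-x)\le0\}$$

and again onto $X^0$. Apply the procedure to the starting point as well.

PROPOSITION 7. *With this change, Algorithms 1 and 2 return a point $x\in X^0$ with $g(x)\le\beta$ and $F(x)\le F^*+\varepsilon$, with at least the probabilities stated in Propositions 1 and 4, respectively. Each use of the procedure needs at most $1+4\Gamma^2G_0^2/\beta^2$ evaluations of $g$.*

*Proof.* Every halfspace used contains $x^*$. Each round therefore lowers $\|x-x^*\|^2$ by at least $\beta^2/G_0^2$, and this quantity is at most $4\Gamma^2$ on $X^0$. This gives the count and shows that the procedure does not increase the distance to $x^*$.

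The relations (2.2) hold on all of $X^0$. The only other use of feasibility was the inequality $F(\bar x)\ge F^*$ in the proof of Proposition 4. If it fails, then $\bar x$ itself has the required properties. □
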